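# On the Hardness of K-Subspaces for Nearly Independent Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless data on independent subspaces can be clustered in polynomial time. We show that this fails completely once independence is relaxed by any constant fraction. Firstly, we prove that for all constants $\varepsilon>0$ and $L\ge 2$, it is NP-hard to distinguish two kinds of datasets of $LD$ points in $\mathbb{R}^D$. In the first kind, the data lie on two subspaces, of possibly very different dimensions, whose intersection has at most $\varepsilon$ times the smaller dimension. In the second kind, every $D$ data points are linearly independent. The proof uses, as a black box, the recent theorem that uniform sparsest cut is NP-hard to approximate within every constant. Secondly, we consider $K$ subspaces of equal dimension $r$. Here we assume that sparsest cut remains hard when the sparse set has linear size, which follows from the Small Set Expansion Hypothesis. Under this assumption, it is NP-hard to approximate the objective within any finite factor even with subspaces of dimension $(K-\varepsilon)r$. This is tight, because PCA matches the optimum with one subspace of dimension $Kr$. Both results come from an explicit construction that turns a graph into a dataset whose ranks are given by cuts, up to an additive error.

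## 1 Problem Formulation

We study the following problem, in the formulation of Tao and Balzano [16].

**Definition 1.** An instance of *K-Subspaces* (KSS) consists of data $\mathcal{X}=\{x_1,\dots,x_N\}\subseteq\mathbb{R}^D$ and positive integers $r_1,\dots,r_K$. A solution is a partition $C_1,\dots,C_K$ of $\mathcal{X}$ together with subspaces $\mathcal{S}_1,\dots,\mathcal{S}_K$ of dimensions $r_1,\dots,r_K$. The objective, to be minimized, is
$$\sum_{k=1}^K\sum_{x\in C_k}\operatorname{dist}(x,\mathcal{S}_k)^2 .$$

Tao and Balzano reduce from balanced vertex separator to show that deciding whether the optimum is $0$ is NP-hard, already for $K=2$. Their argument only rules out a fit with the exact prescribed dimension. It leaves open whether the data can be fitted with somewhat larger subspaces, or with a few more of them.

The question is most interesting near the boundary of the tractable case. Noiseless data on independent subspaces can be separated in polynomial time [4, 6]. Published guarantees for intersecting subspaces, such as [15], put conditions on the angles and on the distribution of the points. We ask whether near independence alone is enough.

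**Definition 2.** Two nonzero subspaces with $\mathcal{S}_1+\mathcal{S}_2=\mathbb{R}^D$ are *$\varepsilon$-independent* if
$$\dim(\mathcal{S}_1\cap\mathcal{S}_2)\le\varepsilon\cdot\min\{\dim\mathcal{S}_1,\dim\mathcal{S}_2\}.$$
A dataset in $\mathbb{R}^D$ is in *general position* if every $D$ of its points are linearly independent.

We prove two results. Firstly, for every $\varepsilon>0$, it is NP-hard to tell data on two $\varepsilon$-independent subspaces from data in general position (Theorem 10). Hence it is NP-hard to fit such data with any constant number of proper subspaces, of any dimensions. Secondly, under Hypothesis 13, the factor $K$ by which PCA enlarges the dimension cannot be improved for any fixed $K\ge2$ (Theorem 14).

The closest earlier results are as follows. Testing general position is coNP-hard [9], and covering by two hyperplanes is NP-hard (see [2]). Neither result concerns nearly independent subspaces. Hardt and Moitra [8] use the Small Set Expansion Hypothesis to show hardness of finding one $d$-dimensional subspace that holds almost a $d/D$ fraction of the data. Under the same hypothesis, the factor $2-\varepsilon$ for two subspaces can also be derived from Manurangsi's hardness of hypergraph bisection [11, Lemma 4].

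Our first result does not control the ratio between the two dimensions, and we do not know how to remove the hypothesis from the second. The data in both results are integer vectors whose entries have polynomially many bits. Throughout, NP-hardness refers to deterministic polynomial time reductions that may make several queries, and all constants are rational.

## 2 Inapproximability for $K=2$

We reduce from *uniform sparsest cut*.

**Definition 3.** Let $G=(V,E)$ be a graph with $n\ge2$ vertices and positive rational edge weights $w_e$. For $U\subseteq V$, let $w(U)$ be the total weight of the edges between $U$ and $V\setminus U$. The *sparsity* of a set $\emptyset\ne U\subsetneq V$ is
$$\psi(U)=\frac{w(U)}{|U|\,(n-|U|)},$$
and $\psi(G)$ is the minimum sparsity.

The theorem below is from a recent preprint. It is the only hardness result used in this section.

**Theorem 4** ([13]). *For every constant $C>1$, it is NP-hard to approximate $\psi(G)$ to within factor $C$.*

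### 2.1 A Dataset Whose Ranks Are Cuts

**The construction.** Let $G=(V,E)$ have $n$ vertices, $m$ edges and positive integer capacities $c_e$. Let $c(U)$ be the total capacity of the edges between $U$ and $V\setminus U$. Fix integers $b>m$ and $M\ge1$, write $[M]=\{1,\dots,M\}$, and define
$$f(U)=b|U|+c(U),\qquad d_v=b+\sum_{e\ni v}c_e .$$

- Start with the space $\bigoplus_{v\in V}\mathbb{R}^{d_v}$. Let $\gamma_v(t)$ be the vector that equals $(1,t,\dots,t^{d_v-1})$ in block $v$ and is zero in the other blocks.
- Give each edge $e$ an interval $I_e$ of $2c_e$ consecutive integers. Place these intervals one after another, starting at $M+1$.
- For each edge $e=(u,v)$, oriented arbitrarily, and each $t\in I_e$, let
$$h_{e,t}=\gamma_u(t)+(-1)^t\gamma_v(t).$$
Let $H$ be the span of all these vectors.
- Let $Q$ be an integer matrix with independent rows and kernel $H$. The data are $x_{v,j}=Q\gamma_v(j)$ for $v\in V$ and $j\in[M]$.

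Gaussian elimination computes the data in time polynomial in $n$, $b$, $M$ and $\sum_e c_e$. For $U\subseteq V$, let $\mathcal{X}_U$ be the set of the $M|U|$ data with $v\in U$.

**The high level ideas of the proof.** In the reduction of [16], each separator vertex contributes one dimension to the intersection of the two subspaces. A small separator then has little effect on their dimensions. In our construction the ambient dimension turns out to be $bn$ whatever the capacities are, while $\mathcal{X}_U$ spans up to $b|U|+c(U)$ dimensions. We may therefore scale the capacities freely. We scale them so that a sparse cut contributes very little, and a cut that is not sparse imposes no constraint at all.

Rank functions given by minimum cuts are those of gammoids [12]. They are usually represented with random coefficients, as in network coding [3]. The alternating signs in $h_{e,t}$ replace this randomness. A linear dependency needs many sign changes at every vertex that it uses, and the two endpoints of an edge have to share the sign changes available on $I_e$.

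A *sign change* of a finitely supported real sequence $(z_t)$ is a pair $t<t'$ of consecutive elements of its support with $z_tz_{t'}<0$. The first lemma is classical.

**Lemma 5.** *If $z\ne0$ and $\sum_t z_t t^i=0$ for $i=0,\dots,d-1$, then $z$ has at least $d$ sign changes.*

*Proof.* Suppose there are $s<d$ sign changes. Take a polynomial $p$ of degree $s$ with one simple root strictly between $t$ and $t'$ for each sign change $(t,t')$. On the support of $z$, the numbers $z_tp(t)$ are nonzero and have the same sign. However, $\sum_t z_tp(t)=0$ because $p$ has degree less than $d$. This is a contradiction. □

**Lemma 6.** *Suppose $(y,\mu)\neq(0,0)$ and*
$$\sum_{v,j}y_{v,j}\gamma_v(j)+\sum_{e,t}\mu_{e,t}h_{e,t}=0. \tag{1}$$
*Then there is a nonempty set $U\subseteq V$ such that $y$ is supported on $U\times[M]$ and*
$$|\operatorname{supp}y|\ge f(U)-m .$$
*The set $U$ can be computed from $(y,\mu)$ in polynomial time.*

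*Proof.* Expand each $h_{e,t}$ in (1), and let $z^v_t$ be the resulting coefficient of $\gamma_v(t)$. On $[M]$, the sequence $z^v$ equals $(y_{v,j})_j$. For an edge $e=(u,v)$ and $t\in I_e$, we have $z^u_t=\mu_{e,t}$ and $z^v_t=(-1)^t\mu_{e,t}$. All other entries are zero.

Let $U=\{v:z^v\ne0\}$, and let $E[U]$ be the set of edges with both endpoints in $U$. The set $U$ is nonempty, $y$ is supported on $U\times[M]$, and $\mu$ vanishes on every edge outside $E[U]$. By Lemma 5 applied to block $v$ of (1), the sequence $z^v$ has at least $d_v$ sign changes for each $v\in U$. The total number of sign changes is therefore at least
$$\sum_{v\in U}d_v=f(U)+\sum_{e\in E[U]}2c_e. \tag{2}$$

Next, we bound this total from above by grouping the sign changes $(t,t')$ according to their right end $t'$. At most $|\operatorname{supp}y|$ of them have $t'\in[M]$. Every other one has $t'\in I_e$ for some $e=(u,v)\in E[U]$, and it belongs to $z^u$ or $z^v$.

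Fix such an edge. The sequences $z^u$ and $z^v$ have the same support in $I_e$. Let $t<t'$ be consecutive elements of this support. If $t'=t+1$, then $z^v_tz^v_{t'}=-z^u_tz^u_{t'}$, so exactly one of the two sequences changes sign at this pair. If $t'\ge t+2$, at most two do. In both cases the pair contributes at most $t'-t$ sign changes.

Summing over these pairs gives at most $|I_e|-1=2c_e-1$ sign changes with both ends in $I_e$. Each of the two sequences has at most one more sign change with only its right end in $I_e$. Thus the total number of sign changes is at most
$$|\operatorname{supp}y|+\sum_{e\in E[U]}(2c_e+1).$$
Comparing with (2) proves the lemma. □

**Proposition 7.** *The constructed dataset has the following properties.*

1. *Its ambient dimension is $bn$.*
2. *$\operatorname{rank}\mathcal{X}_U\le f(U)$ for every $U\subseteq V$.*
3. *A set $Z$ of data is linearly independent if $|Z\cap\mathcal{X}_U|<f(U)-m$ for every nonempty $U$.*
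4. *Every set $Z$ of data satisfies $\rho(Z)-n(m+1)\le\operatorname{rank}Z\le\rho(Z)$, where*
$$\rho(Z)=\min_{U\subseteq V}\big(f(U)+|Z\setminus\mathcal{X}_U|\big).$$

*Proof.* Since $f(U)\ge b>m$ for nonempty $U$, Lemma 6 rules out a nontrivial relation (1) with $y=0$. So the vectors $h_{e,t}$ are independent, and $Q$ has $\sum_vd_v-2\sum_ec_e=bn$ rows. This shows 1.

The blocks indexed by $U$ have total dimension given by (2). Their direct sum contains the $\sum_{e\in E[U]}2c_e$ independent vectors $h_{e,t}$ with $e\in E[U]$, which $Q$ sends to zero. Its image under $Q$ therefore has dimension at most $f(U)$. This image contains $\mathcal{X}_U$, which shows 2.

A linear dependency in $Z$ gives a relation (1) with $y\ne0$ supported on $Z$. By Lemma 6, $|Z\cap\mathcal{X}_U|\ge f(U)-m$ for some nonempty $U$. This shows 3.

The upper bound in 4 follows from 2. For the lower bound, take a maximal subset $Y\subseteq Z$ such that
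$$s(U):=f(U)-|Y\cap\mathcal{X}_U|\ge m+1\qquad\text{for all nonempty }U.$$
Such a subset exists, because the empty set satisfies the condition. By 3, $Y$ is independent.

By maximality, every vertex that carries a point of $Z\setminus Y$ belongs to a set $U$ with $s(U)=m+1$. Choose one such set for each of these vertices, and let $U^*$ be their union. The function $s$ is a cut function plus an additive function, so it is submodular. It is also nonnegative, so $s(A\cup B)\le s(A)+s(B)$. Hence $s(U^*)\le n(m+1)$. Since $Z\setminus\mathcal{X}_{U^*}\subseteq Y$, we obtain
$$|Y|=|Z\setminus\mathcal{X}_{U^*}|+f(U^*)-s(U^*)\ge\rho(Z)-n(m+1).\qquad\square$$

### 2.2 Inapproximability Result for Nearly Independent Subspaces

To obtain exact general position, we remove the additive error by projecting to a slightly smaller dimension. The next lemma is known (see [7, 10]), and we give its short proof.

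**Lemma 8.** *Given finitely many vectors in $\mathbb{Z}^d$ and $1\le k\le d$, one can compute in polynomial time an integer $k\times d$ matrix $T$ that maps every $k$ linearly independent vectors among them to linearly independent vectors.*

*Proof.* Let $B\ge1$ bound the absolute values of the entries, and let $T(t)$ have entries $T_{ij}=t^{ij}$. Let $Y$ be a $d\times k$ matrix formed by $k$ independent input vectors. By the Cauchy–Binet formula,
$$\det(T(t)Y)=\sum_{J=\{j_1<\dots<j_k\}}\det T_J(t)\cdot\det Y_J,$$
where $J$ selects columns of $T$ and rows of $Y$. By the rearrangement inequality, $\det T_J(t)$ is monic of degree $\sum_i i\,j_i$.

Scan the rows of $Y$ from last to first, keeping each row that is independent of those already kept. Call the resulting set $J^*$. If $\det Y_J\ne0$, then $|J\cap[s,d]|\le|J^*\cap[s,d]|$ for all $s$, so $j_i\le j_i^*$ for all $i$. Thus $J^*$ gives the unique nonzero term of highest degree, and $\det(T(t)Y)$ is a nonzero integer polynomial.

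Its coefficients have absolute value at most $\binom dk(k!)^2B^k\le(d^2B)^k$. A positive integer root must divide the lowest nonzero coefficient. Therefore $t=(d^2B)^k+1$ works for every $Y$ simultaneously. □

**Proposition 9.** *Given a weighted graph $G$, rationals $\phi>0$ and $0<\varepsilon<1$, and an integer $L\ge2$, one can construct $N=LD$ integer data in $\mathbb{R}^D$, where $D=O(n^4/\varepsilon)$, such that:*

1. *If $\psi(G)\le\varepsilon\phi/(8L)$, the data lie on two $\varepsilon$-independent subspaces.*
2. *From any $D$ linearly dependent data, one can compute in polynomial time a set $U$ with $\psi(U)<\phi$. In particular, if $\psi(G)\ge\phi$, the data are in general position.*

*The construction takes time polynomial in the input length, $L$ and $1/\varepsilon$.*

*Proof.* Apply the construction of Section 2.1 with
$$a=\left\lceil\frac{4(m+1)n}{\varepsilon}\right\rceil,\quad b=a+m+1,\quad M=La,\quad c_e=\min\left\{Lan,\left\lceil\frac{2La\,w_e}{\phi n}\right\rceil\right\}.$$
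Then project from dimension $bn$ to dimension $D=an$ by Lemma 8. There are $Mn=LD$ data. For every nonempty $U$, we have
$$f(U)-m>a|U|+c(U). \tag{3}$$

To show 1, let $S$ attain $\psi(G)$, with $|S|\le n/2$. Let $\mathcal{S}_1$ and $\mathcal{S}_2$ be spanned by the projections of $\mathcal{X}_S$ and $\mathcal{X}_{V\setminus S}$. By (3) and Proposition 7, the $D$ points $x_{v,j}$ with $j\le a$ are independent. They remain independent after the projection. Hence $\mathcal{S}_1+\mathcal{S}_2=\mathbb{R}^D$, and both subspaces have dimension at least $a|S|$.

Since $w(S)\le\varepsilon\phi|S|n/(8L)$, we have $c(S)\le\varepsilon a|S|/4+m$. By Proposition 7 again,
$$\begin{aligned}\dim(\mathcal{S}_1\cap\mathcal{S}_2)&\le f(S)+f(V\setminus S)-an\\&=(m+1)n+2c(S)\\&\le2(m+1)n+\frac{\varepsilon a|S|}{2}\;\le\;\varepsilon a|S|.\end{aligned}$$
This concludes 1.

To show 2, take $D$ dependent data. By Lemma 8, they were already dependent before the projection. Solving a linear system gives a relation (1) with $0<|\operatorname{supp}y|\le an$. Lemma 6 and (3) then give a nonempty $U$ with
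$$a|U|+c(U)<|\operatorname{supp}y|\le\min\{an,\,La|U|\}.$$
It follows that $U\ne V$ and $c(U)<La\cdot\min\{|U|,n-|U|\}$. No edge leaving $U$ can have capacity $Lan$, so $c(U)\ge2La\,w(U)/(\phi n)$. Combining the last two inequalities,
$$w(U)<\phi\cdot\frac n2\cdot\min\{|U|,n-|U|\}\le\phi\,|U|\,(n-|U|).$$
This concludes 2. □

We can now prove the main result.

**Theorem 10.** *For every constant $0<\varepsilon<1$ and every fixed integer $L\ge2$, given $N=LD$ integer data in $\mathbb{R}^D$, it is NP-hard to distinguish between the following cases.*

- *Yes: the data lie on two $\varepsilon$-independent subspaces.*
- *No: the data are in general position.*

*Proof.* Let $C=8L/\varepsilon$. We use a distinguisher to approximate $\psi(G)$ to within factor $2C$, which is NP-hard by Theorem 4.

If $G$ is disconnected, then $\psi(G)=0$. Otherwise $\min_ew_e/n^2\le\psi(G)\le\sum_ew_e$. For each of the polynomially many powers of two $\phi$ between $\min_ew_e/n^2$ and $2C\sum_ew_e$, run the distinguisher on the dataset of Proposition 9. It must answer no when $\phi\le\psi(G)$, and yes when $\phi\ge C\psi(G)$. So the smallest $\phi$ with answer yes satisfies $\psi(G)<\phi<2C\psi(G)$. □

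For $\varepsilon=0$ the problem is solvable in polynomial time, since the data then split into a direct sum. Theorem 10 shows that no positive constant is tractable unless P = NP. It also shows that extra dimensions and constantly many extra subspaces do not help.

**Corollary 11.** *Fix $0<\varepsilon<1$ and an integer $L\ge2$. Consider KSS instances with $K=2$ whose data span $\mathbb{R}^D$ and which satisfy $r_1+r_2\le D+\varepsilon\min\{r_1,r_2\}$. For any finite $\alpha\ge1$, which may depend on the instance, it is NP-hard to find a solution with $L$ proper subspaces, of arbitrary dimensions, whose objective is at most $\alpha$ times the optimum for $(r_1,r_2)$.*

*Proof.* Take a dataset from Theorem 10. In both cases it spans $\mathbb{R}^D$, as shown in the proof of Proposition 9. Run the algorithm on it for every admissible pair $(r_1,r_2)$.

In the yes case, some pair has optimum $0$. The output for that pair partitions the data into $L$ sets of rank less than $D$. In the no case, each set of rank less than $D$ has at most $D-1$ points, so no such partition exists. □

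The reduction also applies when $\varepsilon$ tends to zero. For any exponent $\tau<1/2$, the algorithm assumed below would improve on the $O(\sqrt{\log n})$ ratio of Arora, Rao and Vazirani [1].

**Corollary 12.** *Fix $\tau>0$. Suppose a polynomial time algorithm partitions the data into two sets of rank less than $D$ whenever the data lie on two $(\log N)^{-\tau}$-independent subspaces. Then uniform sparsest cut has a polynomial time $O((\log n)^\tau)$-approximation algorithm.*

*Proof.* Use Proposition 9 with $L=2$ and a rational $\varepsilon$ between $\frac12(5\log n)^{-\tau}$ and $(5\log n)^{-\tau}$. For large $n$ we have $N\le n^5$, so $\varepsilon\le(\log N)^{-\tau}$.

Try the thresholds $\phi$ from the proof of Theorem 10. For some $\phi<32\psi(G)/\varepsilon$, the algorithm must return the partition. Its larger part contains $D$ dependent data, which yield a cut of sparsity less than $\phi$. Output the sparsest cut found. □

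## 3 Inapproximability for Equal Dimensions

We now take $r_1=\dots=r_K=r$ and allow the algorithm to use subspaces of larger dimension. Dimension $Kr$ always suffices. The $K$ optimal subspaces lie in a common subspace of dimension at most $Kr$, so the span of the top $\min\{Kr,D\}$ principal directions has objective at most the optimum. We show that the factor $K$ is the best possible, under the following hypothesis.

**Hypothesis 13.** *For every $C>1$ there is $\delta>0$ such that, given a weighted graph and $\phi>0$, it is NP-hard to distinguish between the following cases.*

- *Yes: some $S$ with $\delta n\le|S|\le n/2$ has $\psi(S)\le\phi/C$.*
- *No: every $U$ with $\delta n/C\le|U|\le n/2$ has $\psi(U)\ge\phi$.*

The hypothesis holds if the gap form of Theorem 4 holds with sparse sets of linear size. Theorem 4 as stated gives no such bound. The hypothesis also follows from the Small Set Expansion Hypothesis, by the main theorem of Raghavendra, Steurer and Tulsiani [14], after splitting weighted vertices into unit ones.

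**Theorem 14.** *Assume Hypothesis 13, and fix $K\ge2$ and $0<\varepsilon<1$. Given $N$ integer data and an integer $r$, it is NP-hard to distinguish between the following cases.*

- *Yes: the data lie on $K$ subspaces of dimension $r$.*
- *No: every subspace containing at least $\varepsilon N$ data has dimension at least $(K-\varepsilon)r$.*

**The construction.** Let $\theta=\varepsilon/(4K^2)$. Choose an integer $j$ with $(7/8)^j\le\theta$, let $C=8j/\theta^2$, and take $\delta$ from Hypothesis 13. Given $(G,\phi)$, we build one dataset for each $\sigma\in[\delta,1/2]$ such that $\sigma n$ is an integer.

Let $q=j\lceil1/\sigma\rceil$. Then $q\le2j/\sigma\le2j/\delta$ is bounded by a constant, and
$$\frac{q\sigma}{C}\le\frac{\theta^2}{4}. \tag{4}$$
Let $G'$ be the Cartesian power of $G$ on the vertex set $V^q$. Two tuples are adjacent if they differ in exactly one coordinate and the two differing entries form an edge of $G$. The new edge has the same weight as that edge. Let $n'$ and $m'$ be the numbers of vertices and edges of $G'$, and let $w'$ denote its weights.

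Put $W=\phi n^{q+1}$, and apply the construction of Section 2.1 to $G'$ with
$$b=\left\lceil\frac{m'+1}{\theta}\right\rceil,\quad D=bn',\quad M=\left\lceil\frac2\varepsilon\right\rceil b,\quad c_e=\min\left\{D,\left\lceil\frac{4D\,w'_e}{\theta W}\right\rceil\right\}.$$
Finally, set $r=\lfloor(1/K+3\theta)D\rfloor$. The construction takes polynomial time. Notice that $n'(m'+1)\le\theta D$ and $N\ge2D/\varepsilon$.

**The high level ideas of the proof.** Taking the Cartesian power turns one sparse set into $K$ sparse sets of nearly equal size. Each of them carries data of rank about $D/K$. If $G$ has no large sparse set, neither does $G'$. Every reasonably balanced cut then has capacity at least $D$, so every large set of data spans almost the whole space.

**The proof.** We need to show completeness and soundness:

1. If $(G,\phi)$ is a yes instance, one of the constructed datasets is a yes instance.
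2. If $(G,\phi)$ is a no instance, all of them are no instances.

To show 1, let $S$ be the sparse set and take $\sigma=|S|/n$. Split the $q$ coordinates into $j$ blocks of size $\lceil1/\sigma\rceil$. For a uniformly random tuple, a given block avoids $S$ with probability $(1-\sigma)^{\lceil1/\sigma\rceil}$. Since $\sigma\le1/2$, this probability lies between $1/8$ and $1/2$.

Classify the tuples by which blocks avoid $S$. This gives $2^j$ cells, each of density at most $(7/8)^j\le\theta$. Assign the cells one at a time to the currently smallest of $K$ parts $U_1,\dots,U_K$. Each part ends with density at most $1/K+\theta$.

An edge leaving $U_k$ moves one coordinate into or out of $S$. Since $w(S)\le\phi\sigma n^2/C$, inequality (4) gives
$$w'(U_k)\le qn^{q-1}w(S)\le\frac{q\sigma}{C}W\le\frac{\theta^2}{4}W .$$
Hence $c(U_k)\le\theta D+m'\le2\theta D$. By Proposition 7,
$$\operatorname{rank}\mathcal{X}_{U_k}\le b|U_k|+c(U_k)\le\left(\frac1K+3\theta\right)D .$$
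The rank is an integer, so it is at most $r$. This concludes 1.

To show 2, we first prove that
$$c(U)\ge D\qquad\text{for every }U\subseteq V^q\text{ of density }p\in[\theta,1-\theta]. \tag{5}$$
A *line* is a copy of $G$ in $G'$ obtained by fixing all coordinates but one. There are $n^{q-1}$ lines in each of the $q$ directions, and each edge of $G'$ lies in exactly one line. For a line $\ell$, let $p_\ell$ be the density of $U$ in $\ell$, and let $w_\ell$ be the weight of the edges of $\ell$ that $U$ cuts.

Either $\min\{p_\ell,1-p_\ell\}<\delta/C\le\sigma/C$, or the no case of Hypothesis 13 applies to this cut. In both cases,
$$p_\ell(1-p_\ell)\le\frac\sigma C+\frac{w_\ell}{\phi n^2}.$$
The Efron–Stein inequality [5] states that the variance of a function of independent coordinates is at most the sum, over the coordinates, of its expected variance in that coordinate with the others fixed. Applying it to the indicator of $U$ and using (4),
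$$p(1-p)\le\frac1{n^{q-1}}\sum_\ell p_\ell(1-p_\ell)\le\frac{\theta^2}{4}+\frac{w'(U)}{W}.$$
Since $p(1-p)\ge\theta/2$, we get $w'(U)\ge\theta W/4$. If some edge leaving $U$ has capacity $D$, then (5) is immediate. Otherwise $c(U)\ge4Dw'(U)/(\theta W)\ge D$. This proves (5).

Now let $Z$ be any set of at least $\varepsilon N$ data. We bound $f(U)+|Z\setminus\mathcal{X}_U|$ from below according to the density $p$ of $U$.

- If $p<\theta$, then $|Z\setminus\mathcal{X}_U|\ge(\varepsilon-\theta)N\ge\varepsilon N/2\ge D$.
- If $\theta\le p\le1-\theta$, then $f(U)\ge c(U)\ge D$ by (5).
- If $p>1-\theta$, then $f(U)\ge b|U|\ge(1-\theta)D$.

By the last part of Proposition 7, $\operatorname{rank}Z\ge(1-\theta)D-n'(m'+1)\ge(1-2\theta)D$. Therefore,
$$\frac{\operatorname{rank}Z}{r}\ge\frac{K(1-2\theta)}{1+3K\theta}\ge K-2K\theta-3K^2\theta\ge K-4K^2\theta=K-\varepsilon .$$
This concludes 2, and the proof of Theorem 14. □

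**Corollary 15.** *Assume Hypothesis 13, and fix integers $L\ge K\ge2$ and a constant $0<\varepsilon<1$. For any finite $\alpha\ge1$, which may depend on the instance, it is NP-hard to find a solution with $L$ subspaces of dimension at most $(K-\varepsilon)r$ whose objective is at most $\alpha$ times the optimum for $K$ subspaces of dimension $r$.*

*Proof.* Apply Theorem 14 with a parameter $\varepsilon'<\min\{\varepsilon,1/L\}$. In the yes case the optimum is $0$, so the output partitions the data into $L$ sets of rank at most $(K-\varepsilon)r$. In the no case, the largest set of any partition into $L$ sets has at least $\varepsilon'N$ data. Its rank is then at least $(K-\varepsilon')r>(K-\varepsilon)r$. □
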